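\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}

\title{\bf Who gains when reporting relationships are eliminated? Exact criteria and lower bounds for the Average Forest measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Flores, Molina and Tejada measure leadership in a circuit-free digraph by averaging marginal contributions over maximal spanning forests. They give sufficient conditions under which the deletion of an arc moves a player's measure in the same direction in all superadditive games, or in all convex games. We determine how far such conditions can be improved. For one deleted arc we give necessary and sufficient conditions, checkable in polynomial time, in three of the four cases: gains and losses in superadditive games, and losses in convex games. The fourth case behaves differently. Deciding whether a player weakly gains in every convex game takes polynomial time if the subordinate of the deleted arc has at most two supervisors, but it is PSPACE-complete in general. For two deleted arcs it is EXPTIME-complete, so that, unconditionally, no polynomial-time criterion exists. Both lower bounds hold when the player is the unique head of the organisation and nobody has more than three supervisors.

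\smallskip
\noindent{\bf Keywords:} TU game, convex game, directed hierarchical structure, Average Forest measure, computational complexity

\smallskip
\noindent{\bf JEL Classification Number:} C71

\noindent{\bf Mathematics Subject Classification:} 91A12, 91A43, 68Q17
\end{abstract}

\section{Introduction and Motivation}

An organisation usually knows its chart much better than it knows the worth of the teams that its members could form. When a change in the chart is considered, it is therefore useful to have conclusions that rest only on qualitative assumptions about those worths. The classical example is the stability property of Myerson (1977): in a superadditive game, a new communication link never harms its two endpoints.

Flores, Molina and Tejada (2025) study this question for their \emph{Average Forest} (AF) measure of leadership. In their model the chart is a circuit-free digraph, each member follows one of his or her supervisors at random, and a leader is credited with the value added by uniting the teams immediately below. Their Propositions 4 and 5 identify some players who gain or lose when an arc is deleted, under superadditivity and convexity respectively. The remaining superiors are exposed to opposing influences, which the authors call \emph{conflictive effects}, and for them the sign is left undetermined. It is natural to look for a complete list of rules that tells from the chart alone when the sign is the same for all games in the class.

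We show where such a list exists and where it cannot. The following table gives the complexity of deciding the sign. The input consists of the chart, the player and the deleted arcs.

\begin{center}
\begin{tabular}{lll}
\toprule
 & weak loss in every game & weak gain in every game\\
\midrule
one arc, superadditive games & polynomial & polynomial\\
one arc, convex games & polynomial & PSPACE-complete\\
two arcs, convex games & (not studied) & EXPTIME-complete\\
\bottomrule
\end{tabular}
\end{center}

The polynomial entries come from explicit necessary and sufficient conditions (Theorem \ref{th:exact}). These resolve some conflictive effects completely. For instance, the supervisor who loses the arc never gains, in any superadditive game. The other two entries (Theorem \ref{th:hard}) concern the competition reduction effect in convex games. They hold for the head of an organisation that has maximum productivity before and after the change, and in which every in-degree is at most three. For one arc the number three is sharp. For two arcs we obtain a lower bound of the form $2^{|N|^{c}}$ on the running time, where $N$ is the set of players and $c>0$ is a constant, without any unproved hypothesis.

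The AF measure descends from the hierarchical outcomes of Demange (2004) and the average tree solution of Herings, van der Laan and Talman (2008). Monotonicity properties of the latter in voting games are examined by Napel, Nohn and Alonso-Meijide (2012). The random forest itself is the live-edge form of the linear threshold model of Kempe, Kleinberg and Tardos (2003), with uniform weights. To our knowledge, the two propositions cited above are the strongest previous results on the sign of the change in the AF measure. The closest complexity result that we know is due to van der Gaag, Bodlaender and Feelders (2004), who show that verifying monotonicity of a Bayesian network is $\mathrm{coNP}^{\mathrm{PP}}$-complete. There the conditional probabilities are part of the input and one quantifies over observations. Here the probabilities are dictated by the chart and one quantifies over games. The use of complexity to exclude a simple description of the cases in an inequality follows the spirit of Chan and Pak (2023).

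The main difficulty is that a game may depend on every player. Any node introduced to control a probability can thus be exploited by the game. We build a chart in which such exploitation never helps, so that the head's gain reproduces a prescribed linear inequality.

The paper is organised as follows. Section 2 fixes notation and recalls the results we use. Section 3 proves the exact criteria. Section 4 states the complexity theorem and proves its upper bounds. Section 5 encodes computations in linear inequalities, and Section 6 realises those inequalities in organisational structures. Section 7 concludes.

\section{Preliminaries}

\subsection{Transferable utility games}

A \emph{game} on a finite set $N$ is a function $v\colon 2^N\to\mathbb R$ with $v(\emptyset)=0$. For disjoint coalitions put
\[
I_v(S,T)=v(S\cup T)-v(S)-v(T).
\]
The game is \emph{superadditive} if $I_v\ge0$. It is \emph{convex} if $v(S\cup T)+v(S\cap T)\ge v(S)+v(T)$ for all $S,T$. Equivalently, all second differences
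\[
v(S\cup\{p,p'\})-v(S\cup\{p\})-v(S\cup\{p'\})+v(S),\qquad p\ne p',\quad p,p'\notin S,
\]
are non-negative. In a convex game, $I_v$ is non-negative and non-decreasing in each argument.

\subsection{Graphs and the Average Forest measure}

An \emph{organisational structure} is a circuit-free digraph $\Gamma$ on $N$. The immediate predecessors of a node are its \emph{supervisors}, and $\bar S^\Gamma(p)$ consists of $p$ and all its successors. A uniformly random maximal spanning forest is obtained by letting every non-source choose a supervisor, uniformly and independently (Flores et al., 2025, Section 5).

The \emph{team} $T_k$ consists of $k$ and its successors in the forest. The \emph{branches} of $k$ are the teams of the nodes that choose $k$. For $p\in T_k\setminus\{k\}$, let $C(p)$ be the branch containing $p$, and put $C(k)=\emptyset$. The \emph{Average Forest measure} is
\[
AF_k(N,v,\Gamma)=\E\Bigl[v(T_k)-\sum_{C\text{ branch of }k}v(C)\Bigr].
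\]
When a set $A_0$ of arcs is deleted, we write
\[
\Delta_k(v)=AF_k(N,v,\Gamma\setminus A_0)-AF_k(N,v,\Gamma).
\]

We shall often average out a set $R$ of non-sources. The choices made in $R$ \emph{attach} each node of $R$ to the first node outside $R$ on its chain of chosen supervisors. For $S\subseteq N\setminus R$, let $\widehat S$ be $S$ together with the nodes attached to it, and set $v^R(S)=\E\,v(\widehat S)$. The map $S\mapsto\widehat S$ preserves unions, intersections and the empty set. Hence $v^R$ inherits superadditivity and convexity from $v$.

\subsection{Complexity}

Reductions are polynomial-time many-one reductions. Besides the time hierarchy theorem and the polynomial solvability of linear programming, we use two results.
\begin{itemize}
\item EXPTIME is the class of languages accepted by alternating Turing machines in polynomial space (Chandra, Kozen and Stockmeyer, 1981).
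\item The existence of a perfect matching in a bipartite graph with $s$ vertices is decided by circuits of size $s^{O(\log s)}$ and depth $O(\log^2s)$, about which local queries can be answered in polylogarithmic time (Fenner, Gurjar and Thierauf, 2016). Depth-first evaluation of these circuits uses space polylogarithmic in $s$.
\end{itemize}

\section{The effect of eliminating one reporting relationship}

In this section the deleted arc is $(a,j)$. Let $B$ be the set of the other supervisors of $j$, and let $N'=N\setminus\bar S^\Gamma(j)$. A player outside $N'$ is unaffected, since that player's marginal contribution depends only on the choices of the successors of $j$. We therefore fix $k\in N'$.

All predecessors of a node of $N'$ lie in $N'$. In this section, teams and branches refer to the random forest on $N'$. Define the \emph{balance} of $S\subseteq N'$ by
\[
\beta(S)=\frac{|S\cap B|}{\max(|B|,1)}-\one[a\in S].
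\]
Thus $\beta(S)\ge0$ means that $a\notin S$ or $\emptyset\neq B\subseteq S$. Likewise, $\beta(S)\le0$ means that $a\in S$ or $S\cap B=\emptyset$.

\begin{proposition}\label{pr:formula}
Let $R$ be the set of successors of $j$, and put $\varphi(S)=I_{v^R}(S,\{j\})$ for $S\subseteq N'$. Let $\gamma(p)=\varphi(T_k)-\varphi(C(p))$ if $p\in T_k$, and $\gamma(p)=0$ otherwise. Then
\begin{align}
(|B|+1)\,\Delta_k(v)&=\E\Bigl[\frac{\sum_{b\in B}\gamma(b)}{\max(|B|,1)}-\gamma(a)\Bigr]\label{eq:gamma}\\
&=\E\Bigl[\beta(T_k)\varphi(T_k)-\sum_{C}\beta(C)\varphi(C)\Bigr].\label{eq:beta}
\end{align}
As $v$ ranges over the superadditive games, $\varphi$ ranges over all non-negative functions with $\varphi(\emptyset)=0$. As $v$ ranges over the convex games, $\varphi$ ranges over all non-decreasing functions with $\varphi(\emptyset)=0$.
\end{proposition}

\begin{proof}
Fix the forest on $N'$ and average over the choices in $R$. Take as a baseline the situation in which $j$ has no supervisor. If $j$ chooses $p\notin T_k$, the contribution of $k$ is unchanged. If $j$ chooses $k$, it increases by $\varphi(T_k)$. If $j$ chooses a node of a branch $C$, it increases by $\varphi(T_k)-\varphi(C)$. Any branches formed by nodes of $R$ that choose $k$ are the same in all these cases. So the increase is always $\gamma(p)$.

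Before the deletion, $p$ is uniform on $B\cup\{a\}$. Afterwards $p$ is uniform on $B$, or the baseline applies if $B=\emptyset$. This gives \eqref{eq:gamma}, and collecting terms gives \eqref{eq:beta}.

The stated properties of $\varphi$ follow from those of $I_{v^R}$. Conversely, given $\varphi\ge0$ with $\varphi(\emptyset)=0$, put $Q=\max\varphi$ and
\begin{equation}\label{eq:game}
v(S)=Q\,|S\cap N'|^2+\one[j\in S]\,\varphi(S\cap N').
\end{equation}
This game induces $\varphi$. Let $S,T$ be disjoint, with traces $S',T'$ on $N'$. If $j\notin S\cup T$, then $I_v(S,T)=2Q|S'||T'|\ge0$. If $j\in S$, then
\[
I_v(S,T)=2Q|S'||T'|+\varphi(S'\cup T')-\varphi(S'),
\]
which is non-negative whether or not $S'$ and $T'$ are empty. Hence $v$ is superadditive. Second differences in two players of $N'$ are at least $2Q-2Q=0$. Those in $j$ and a player of $N'$ are increments of $\varphi$, and all others vanish. Hence $v$ is convex when $\varphi$ is non-decreasing.
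\end{proof}

\begin{theorem}\label{th:exact}
In the following statements, conditions on $T_k$ and on branches $C$ of $k$ are required in every forest on $N'$.
\begin{enumerate}
\item[$(i)$] $\Delta_k(v)\ge0$ for every superadditive $v$ if and only if $\beta(T_k)\ge0$ and $\beta(C)\le0$ for all $C$.
\item[$(ii)$] $\Delta_k(v)\le0$ for every superadditive $v$ if and only if $\beta(T_k)\le0$ and $\beta(C)\ge0$ for all $C$.
\item[$(iii)$] $\Delta_k(v)\le0$ for every convex $v$ if and only if either $k=a$, or $k\notin B$ and $\beta(C)\le0$ for all $C$.
\item[$(iv)$] If $B=\emptyset$, then $\Delta_k(v)\ge0$ for every convex $v$ if and only if $a\notin\bar S^\Gamma(k)$. If $B=\{b\}$, the same holds if and only if either $k=b$, or $k\ne a$ and $\beta(C)\ge0$ for all $C$.
\end{enumerate}
All these conditions can be checked in polynomial time.
\end{theorem}

\begin{proof}
The team $T_k$ contains $k$, while a branch is non-empty and does not contain $k$. So the two terms of \eqref{eq:beta} never involve the same set. Since $\varphi$ can be the indicator of any single non-empty set, $(i)$ and $(ii)$ follow.

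For $(iii)$, note that $0\le\gamma(p)\le\varphi(T_k)$ when $\varphi$ is non-decreasing. If $k=a$, then $\gamma(a)=\varphi(T_k)$ and \eqref{eq:gamma} is non-positive. Under the second alternative, every $b\in B\cap T_k$ shares its branch with $a$. Then $\gamma(b)$ is either $\gamma(a)$ or $0$ for each $b\in B$, with the same conclusion.

Conversely, let $k\ne a$, and let $\varphi(S)$ be $1$ if $S$ meets $\{a,k\}$ and $0$ otherwise. Then $\gamma(a)=0$ and $\gamma(b)=\one[b\in T_k,\ a\notin C(b)]$. Thus \eqref{eq:gamma} is positive unless the second alternative holds.

For $(iv)$ with $B=\emptyset$, the right side of \eqref{eq:gamma} is $-\E\gamma(a)$. It vanishes if $a\notin\bar S^\Gamma(k)$, and otherwise it is negative for $\varphi(S)=\one[k\in S]$. If $B=\{b\}$, formula \eqref{eq:gamma} is antisymmetric in $a$ and $b$, so the claim follows from $(iii)$.

Finally, the possible branches of $k$ are the possible teams of its immediate successors in $N'$. Each condition on balances is therefore a conjunction of polynomially many statements of the form ``always $p\in T_c\Rightarrow p'\in T_c$'' or ``always $p\notin T_c$''. These can be read off the probabilities $\Pr(X\subseteq T_c)$ with $|X|\le2$, which we compute recursively. Remove $c$ from $X$. If nothing remains, the probability is $1$. Otherwise let $p$ be the last element of $X$ in a topological order. The probability is $0$ if $p$ is a source. If not, it is the average of the probabilities obtained by replacing $p$ with each of its supervisors. There are polynomially many subproblems, and all denominators divide the product of the positive in-degrees.
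\end{proof}

\begin{corollary}
In every superadditive game, deleting $(a,j)$ weakly decreases $AF_a$.
\end{corollary}

\begin{proof}
The team of $a$ contains $a$, and its branches do not. Apply Theorem \ref{th:exact}$(ii)$.
\end{proof}

This removes the hypothesis from Proposition 4$(ii)$ of Flores et al.\ (2025). It also determines the sign for player 1 in their Example 7.

\begin{remark}
Theorem \ref{th:exact}$(iii)$ shows that their Proposition 5$(iv)$ has to be read with the additional hypothesis $k\notin B$. Take the arcs $(k,a)$, $(a,j)$, $(k,j)$ and the unanimity game of $\{a,j\}$. Deleting $(a,j)$ raises $AF_k$ from $1/2$ to $1$.
\end{remark}

The case not covered by Theorem \ref{th:exact} is that of gains in convex games when $|B|\ge2$. Here it matters how likely the teams are, and not only which of them are possible.

\begin{example}
Let $k$ supervise $b,o_1,\dots,o_t$. Let the supervisors of $a$ be $b,o_1,\dots,o_t$, and let those of $j$ be $k,a,b$. Formula \eqref{eq:gamma} becomes
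\[
3\Delta_k(v)=\E\bigl[\varphi(C(a))-\tfrac12\varphi(C(b))\bigr].
\]
For $t=1$ this is at least $\frac14(\varphi(\{a,b\})-\varphi(\{b\}))$, so $k$ weakly gains in every convex game. For $t=2$, the unanimity game of $\{b,j\}$ gives $\Delta_k=-1/18$.
\end{example}

\section{Computation of guaranteed gains}

We say that a deletion \emph{guarantees a gain} to $k$ if $\Delta_k(v)\ge0$ for every convex game $v$.

\begin{theorem}\label{th:hard}
Given an organisational structure, a player $k$ and a set $A_0$ of arcs, deciding whether the deletion of $A_0$ guarantees a gain to $k$ is
\begin{enumerate}
\item[$(i)$] PSPACE-complete for $|A_0|=1$;
\item[$(ii)$] EXPTIME-complete for $|A_0|=2$.
\end{enumerate}
Both statements remain true if every in-degree is at most three and $k$ is the only source before and after the deletion.
\end{theorem}

\begin{corollary}
Unless $\mathrm{NP}=\mathrm{PSPACE}$, no system of polynomial-size certificates, checkable in polynomial time, captures exactly the single-arc deletions that guarantee a gain. For two arcs, there is a constant $c>0$ such that no deterministic algorithm decides the question in time $O(2^{|N|^c})$.
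\end{corollary}

\begin{proof}
The first statement is immediate. For the second, the time hierarchy theorem gives a language in EXPTIME that cannot be decided in time $O(2^s)$ on inputs of length $s$. It reduces to instances with $|N|\le s^d$, for some $d$ and all large $s$. Take $c=1/d$.
\end{proof}

We prove the upper bounds now. The lower bounds occupy the next two sections.

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:hard}]
For any $A_0$, the coefficients of the linear form $\Delta_k$ can be computed in exponential time by listing forests. The existence of a convex game with $\Delta_k(v)\le-1$ is then a linear feasibility problem of exponential size. This gives membership in EXPTIME.

For one arc, clear denominators in \eqref{eq:beta} and write it as $\sum_{S\ne\emptyset}\mu(S)\varphi(S)$. The integers $\mu(S)$ have polynomial length and are computable in polynomial space. Define $\mu(\emptyset)$ so that $\sum_S\mu(S)=0$. By Proposition \ref{pr:formula} and decomposition of $\varphi$ into level sets, a gain is guaranteed exactly when every upward closed family of subsets of $N'$ has non-negative $\mu$-mass.

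Form a bipartite graph with $|\mu(S)|$ copies of each $S$, placed on the left if $\mu(S)<0$ and on the right if $\mu(S)>0$. Join a left copy of $S$ to a right copy of $T$ when $S\subseteq T$. The condition just stated is Hall's condition for a perfect matching; this is the finite form of the coupling theorem of Strassen (1965). The graph has exponential size, and each entry of its adjacency matrix is computable in polynomial space. The matching algorithm of Section 2.3, recomputing entries when they are needed, therefore runs in polynomial space.
\end{proof}

\section{Encoding computations in linear inequalities}

Order $\{0,1,*\}$ by $0<*$ and $1<*$, with $0$ and $1$ incomparable. For $n\ge2$, give $\Omega=\{0,1,*\}^n$ the product order, and write $\ip{q}{\chi}=\sum_{x\in\Omega}q(x)\chi(x)$.

\begin{definition}
A function $\chi\colon\Omega\to\mathbb R$ is \emph{admissible} if it is non-negative and non-decreasing. It is \emph{strongly admissible} if, in addition, $\chi(x',*)-\chi(x',0)$ and $\chi(x',*)-\chi(x',1)$ are non-decreasing in $x'\in\{0,1,*\}^{n-1}$.

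A \emph{box} is a product of $n$ sets, each equal to $\{0\}$, $\{1\}$, $\{0,1\}$ or $\{*\}$. A \emph{test} is an integer combination $q$ of indicators of boxes, given as a list with coefficients in binary.
\end{definition}

\begin{proposition}\label{pr:test}
Given a test $q$, it is PSPACE-hard to decide whether $\ip q\chi\ge0$ for all admissible $\chi$. It is EXPTIME-hard to decide whether $\ip q\chi\ge0$ for all strongly admissible $\chi$.
\end{proposition}

\begin{proof}
We use programs with a finite set of labels and $m$ Boolean cells. A configuration is a pair $(u,\tau)$ of a label and a vector $\tau\in\{0,1\}^m$. Each label carries one of the following instructions, and every jump goes to a different label.
\begin{itemize}
\item \emph{Accept} or \emph{reject}: there is no successor.
\item \emph{Read}: jump to a label determined by a specified cell.
\item \emph{Write}: if a specified cell differs from a specified bit, flip it and keep the label; otherwise jump to a specified label.
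\item \emph{And} or \emph{or}: there are two successors $(u',\tau)$ and $(u'',\tau)$, with $u'\ne u''$.
\end{itemize}
A polynomial-space Turing machine with a given input translates into such a program in polynomial time, by storing its state and head position in the label. A step counter ensures that all computations from the initial configuration $p_0$ are finite. Acceptance is thus PSPACE-hard for programs without \emph{and} and \emph{or}, and EXPTIME-hard for general programs. For a reachable configuration $p$, let $h(p)$ be the maximum length of a computation from $p$.

Let $L$ be the number of labels, including any auxiliary labels introduced below, and put $\nu=L2^m$. Then $h(p)<\nu$. Identify $(u,\tau)$ with the Boolean vector consisting of the $u$-th unit vector of length $L$, followed by $\tau$. A \emph{link} $p\to p'$ will always join two configurations that differ only in the label or only in one cell. Their join $p\vee p'$ has $*$ in the coordinates where they differ. The only configurations below it are $p$ and $p'$.

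\smallskip
\emph{Admissible functions.} Take a program without \emph{and} and \emph{or}, let $n=L+m$, and let the links be its moves. Define $q$ by $\ip q\chi=\nu P-\chi(p_0)$, where
\[
P=\sum_{p\to p'}\bigl(\chi(p\vee p')-\chi(p')\bigr)+\sum_{p\text{ with instruction accept}}\chi(p).
\]
Grouping the terms by instruction expresses $q$ with $O(L)$ boxes.

For admissible $\chi$ every term of $P$ is non-negative, so $\chi(p)\le\chi(p\vee p')\le\chi(p')+P$ on each link. If the program accepts, this gives $\chi(p_0)\le\nu P$. If it rejects, let $\chi(x)$ be $1$ when $x$ lies above a reachable configuration, and $0$ otherwise. Then $P=0$ and $\ip q\chi=-1$.

\smallskip
\emph{Strongly admissible functions.} Take a general program and let $n=L+m+1$. Put
\[
f_1=\chi(\cdot,0),\quad f_2=\chi(\cdot,*)-f_1,\quad f_3=\chi(\cdot,1),\quad f_4=\chi(\cdot,*)-f_3.
\]
Strongly admissible functions correspond exactly to quadruples of non-negative, non-decreasing functions with $f_1+f_2=f_3+f_4$.

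Every move from a label other than an \emph{and} label is a link of type 3. For each \emph{and} label $u$ with targets $u',u''$, add four auxiliary labels $u_1,\dots,u_4$. For every $\tau$, which we suppress from the notation, add these links:
\[
\begin{array}{ll}
\text{type 1:}& u_1\to u_3,\quad u_4\to u',\\
\text{type 2:}& u_2\to u_3,\quad u_4\to u'',\\
\text{type 3:}& u\to u_1,\quad u\to u_2,\quad u_3\to u_4.
\end{array}
\]
Let $P$ be the sum of the following non-negative terms:
\begin{itemize}
\item $f_t(p\vee p')-f_t(p')$ for every link $p\to p'$ of type $t$;
\item $f_4(p)$ for every configuration $p$;
\item $f_3(p)$ for every $p$ whose instruction is \emph{accept};
\item $f_2(u_1,\tau)$ and $f_1(u_2,\tau)$ for every \emph{and} label $u$ and every $\tau$.
\end{itemize}
Define $q$ by $\ip q\chi=6\nu P-f_3(p_0)$. Again $O(L)$ boxes suffice.

On a link of type $t$ we have $f_t(p)\le f_t(p')+P$. At every configuration, $f_3\le f_1+f_2\le f_3+P$. At an \emph{and} label it follows that
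\begin{align*}
2f_3(u)&\le f_3(u_1)+f_3(u_2)+2P\le f_1(u_1)+f_2(u_2)+4P\\
&\le f_1(u_3)+f_2(u_3)+6P\le f_3(u_4)+8P\\
&\le f_1(u')+f_2(u'')+10P\le f_3(u')+f_3(u'')+12P.
\end{align*}
By induction on $h$, every reachable accepting configuration satisfies $f_3(p)\le6P(1+h(p))$. Hence $\ip q\chi\ge0$ if the program accepts.

Suppose that it does not accept. We first assign pairs $(f_1,f_2)$ to configurations, with $f_3=f_1+f_2$ and $f_4=0$. A reachable non-accepting configuration $p$ of the original program receives $(z/2,z/2)$, where $z=4^{-h(p)}$. If $p=(u,\tau)$ has an \emph{and} label, then $u_1,u_2,u_3$ receive $(z,0),(0,z),(z,z)$ respectively. In that case $u_4$ receives $(2z,0)$ if $(u',\tau)$ is non-accepting, and $(0,2z)$ otherwise. All remaining configurations receive $(0,0)$. All values lie in $[0,1]$. Since $h$ decreases along moves, $f_t(p)\le f_t(p')$ on each link of type $t$.

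Now extend the four functions to a point $x$ according to the set $V(x)$ of configurations below $x$.
\begin{itemize}
\item If $V(x)=\emptyset$, all four values are $0$. If $V(x)=\{p\}$, use the values at $p$.
\item If $V(x)=\{p,p'\}$ and these are joined by a link of type $t$, put $f_t(x)=\max(f_t(p),f_t(p'))$. The other function on the same side of the identity $f_1+f_2=f_3+f_4$ takes the value $2-f_t(x)$. The remaining two take the value $1$.
\item In all other cases, all four values are $2$.
\end{itemize}
Two links on the same pair are both of type 3, so this is well defined. The functions are non-negative and non-decreasing, and they satisfy the identity. Finally $P=0<f_3(p_0)$, so $\ip q\chi<0$.
\end{proof}

We next express tests through the probabilities that a chart can produce. For $\xi\in\mathbb R^3$ define
\begin{align*}
w_\xi(0)&=(1+\xi_1)(1-\xi_2)(1+\xi_3)/12,\\
w_\xi(1)&=(1-\xi_1)(1+\xi_2)(1+\xi_3)/12,\\
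w_\xi(*)&=(1+\xi_1)(1+\xi_2)(2+\xi_3)/12.
\end{align*}
A \emph{pattern} is a sequence $\sigma=(\sigma_1,\dots,\sigma_n)$ of such triples. Put $W_\sigma(x)=\prod_iw_{\sigma_i}(x_i)$. For the zero triple and the zero pattern we have $\sum_zw_0(z)=1/3$ and $W_0\ge12^{-n}$.

\begin{proposition}\label{pr:rep}
Given a test $q$, one can compute in polynomial time a list $J$ of patterns, possibly with repetitions, and rationals $K_0,\Lambda_\sigma\ge0$ such that
\[
q=\sum_{\sigma\in J}\Lambda_\sigma W_\sigma-K_0W_0.
\]
Moreover, $|J|$ is a power of two, all entries of the patterns are dyadic rationals in $[0,1/(2|J|)]$, and a distinguished member $0\in J$ is the zero pattern, with $\Lambda_0=0$.
\end{proposition}

\begin{proof}
Let $q$ have $s$ boxes. Fix $|J|$ as the least power of two greater than $s(3n+1)^3$. Let $\pi$ be the largest power of $1/2$ with $3n\pi\le1/(2|J|)$.

For $\xi=(1,0,-2)$, $(0,1,-2)$, $(0,0,-2)$ and $(1,1,0)$, the function $w_\xi$ is a non-zero multiple of the indicator of $\{0\}$, $\{1\}$, $\{0,1\}$ and $\{*\}$ respectively. So the indicator of a box is a multiple of some $W_\sigma$ with entries in $\{0,1,-2\}$. Replace the entries $1$ by one variable and the entries $-2$ by another. The result has degree at most $3n$ in each variable. Lagrange interpolation on $\{0,\pi,\dots,3n\pi\}^2$ now writes $q$ as a rational combination of at most $s(3n+1)^2$ functions $W_\sigma$ whose entries are as required.

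It remains to remove negative coefficients. Let $e_1,e_2,e_3$ be the unit vectors. The three vectors $12w_{\pi e_t}$ are
\[
(1+\pi,1-\pi,2+2\pi),\quad(1-\pi,1+\pi,2+2\pi),\quad(1+\pi,1+\pi,2+\pi).
\]
They are linearly independent, and
\[
w_{\pi e_1}+w_{\pi e_2}+4w_{\pi e_3}=(6+4\pi)w_0.
\]
Thus $w_0$ is interior to the cone that they generate. For any rational $\xi$ we can therefore compute $\kappa>0$ and $\kappa_t\ge0$ with $w_0=\kappa w_\xi+\sum_t\kappa_tw_{\pi e_t}$.

Apply this to $W_0$ in the first coordinate, with $\xi=\sigma_1$. Then apply it in the second coordinate of the term containing $w_{\sigma_1}$, with $\xi=\sigma_2$, and so on. This writes $W_0$ as a positive multiple of $W_\sigma$ plus a non-negative combination of $3n$ further functions $W_{\sigma'}$. Hence $-W_\sigma$ is a non-negative combination of those functions and $-W_0$. Make this substitution wherever a coefficient is negative, and pad the list with zero patterns of coefficient zero. All numbers involved have polynomial length.
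\end{proof}

\section{Realising the inequalities in an organisational structure}

\subsection{The structure}

Let $\alpha$ be a dyadic probability distribution on some existing nodes. A \emph{selector} for $\alpha$ is a set of new nodes, built in the manner of the generating trees of Knuth and Yao (1976). Partition $[0,1)$ into consecutive intervals of lengths $\alpha(z)$. Bisect $[0,1)$ repeatedly, stopping at intervals that are contained in one part. Each interval obtained is a new node. A bisected interval has its two halves as supervisors. A final interval has the corresponding node $z$ as its only supervisor. The node $[0,1)$ is the \emph{top} of the selector.

The chain of chosen supervisors from the top leaves the selector at $z$ with probability $\alpha(z)$. At each depth, fewer intervals are bisected than there are parts, so the selector has polynomial size.

Fix a test $q$ and an integer $M\ge0$. Apply Proposition \ref{pr:rep} and put $K=K_0+M$, so that
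\begin{equation}\label{eq:rep}
\sum_\sigma\Lambda_\sigma W_\sigma-KW_0=q-MW_0.
\end{equation}
Let $\varepsilon$ be a common denominator of $K$ and the $\Lambda_\sigma$, divided by a power of two large enough that
\begin{equation}\label{eq:small}
\varepsilon|J|\Bigl(K+\sum_\sigma\Lambda_\sigma\Bigr)\le\frac1{100}.
\end{equation}
Put $\lambda=\varepsilon|J|M\le1/100$.

The structure $\Gamma_0$, whose node set we call $N_0$, has the source $k$ and the nodes in the following table, together with their selectors.

\begin{center}
\begin{tabular}{ll}
\toprule
node & supervisors\\
\midrule
$o$, $o'$, $c_\sigma$ $(\sigma\in J)$ & $k$\\
$y_0$ & $k$ and the top of a selector uniform on the $c_\sigma$\\
$l_i$ $(1\le i\le n)$ & the input of block $i$ and $s_{i1}$\\
$r_i$ $(1\le i\le n)$ & the input of block $i$ and $s_{i2}$\\
$y_i$ $(1\le i\le n)$ & $l_i$, $r_i$ and $s_{i3}$\\
$g$ & $k$ and $y_{n-1}$\\
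$j$ & $k$ and $b:=y_n$\\
\bottomrule
\end{tabular}
\end{center}

\emph{Block} $i$ consists of $l_i,r_i,y_i$. Its \emph{input} is $y_{i-1}$ for $i<n$, and $g$ for $i=n$. The node $s_{it}$ is the top of a separate selector. That selector leads to $c_\sigma$ with probability $\sigma_{it}$, the $t$-th entry of $\sigma_i$, and to $o$ with the remaining probability, which is at least $1/2$. In particular it never leads to $c_0$.

The structure $\Gamma_1$ is obtained from $\Gamma_0$ by adding a selector with top $a$, and the arc $(a,j)$. The distribution of this selector is
\[
\alpha(b)=\tfrac12-\varepsilon K,\qquad\alpha(c_\sigma)=\varepsilon(K+|J|\Lambda_\sigma),
\]
with the remaining mass on $o$. The structure $\Gamma_2$ is obtained from $\Gamma_1$ by adding a selector with top $a'$, and the arc $(a',g)$. Its distribution is
\[
\alpha'(y_{n-1})=\tfrac12,\qquad\alpha'(c_0)=\lambda,\qquad\alpha'(o')=\tfrac12-\lambda.
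\]
We delete $(a,j)$ from $\Gamma_1$, and both $(a,j)$ and $(a',g)$ from $\Gamma_2$. These structures are circuit-free and computable in polynomial time. Their in-degrees are at most three, and $k$ is the only source before and after the deletions.

Since the team of $k$ contains everybody, $AF_k=v(N)-H$, where $H$ is the expected total worth of the branches of $k$. We also use $H$ when the choices are independent but not uniform.

Let $\Gamma_1^*$ be the following random forest on $N_0$. Node $j$ chooses $k$, chooses $b$, or chooses a node drawn from $\alpha$, each with probability $1/3$. All other choices are as in $\Gamma_0$. In $\Gamma_2^*$, in addition, $g$ chooses $k$, chooses $y_{n-1}$, or chooses a node drawn from $\alpha'$, each with probability $1/3$.

The next result shows that a game cannot exploit the two added selectors. Its proof is a coupling form of the correlation inequality of Harris (1960).

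\begin{proposition}\label{pr:hide}
For $t\in\{1,2\}$, the deletion in $\Gamma_t$ guarantees a gain to $k$ if and only if $H(\Gamma_t^*,v)\ge H(\Gamma_0,v)$ for every convex game $v$ on $N_0$.
\end{proposition}

\begin{proof}
If a game depends only on the players in $N_0$, then $\Delta_k=H(\Gamma_t^*,v)-H(\Gamma_0,v)$. This proves necessity.

For sufficiency, take a convex game $v$ on all the nodes, and let $R$ be the selector with top $a$. Fix the choices outside $R$. No node of $R$ chooses $k$. So if $j$ does not choose $a$, averaging over $R$ simply replaces $v$ by $v^R$ on each branch. This covers, in particular, the structure after the deletion.

Suppose that $j$ chooses $a$. Let $X$ be the team of $j$; no node of $R$ can be attached to it. Let $C$ range over the branches that remain when $R$ and $X$ are removed. If $a$ is attached to $z$, the total worth of the actual branches is
\[
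\sum_Cv(\widehat C)+\Bigl[v\bigl(\widehat{C(z)}\cup X\bigr)-v\bigl(\widehat{C(z)}\bigr)\Bigr].
\]
The first sum has expectation $\sum_Cv^R(C)$. By convexity, the bracket is a non-decreasing function of $\widehat{C(z)}$.

To bound its expectation, draw the choices in $R$ once. Independently draw a chain from $a$ to an exit $z$, and overwrite the first draw along that chain. The resulting choices have the correct distribution, and $z$ has distribution $\alpha$. A node attached to $C(z)$ in the first draw remains attached to $C(z)$, because its chain is either unchanged or meets the new chain. The first draw is independent of $z$. Hence, given $z$, the bracket has expectation at least $v^R(C(z)\cup X)-v^R(C(z))$.

Thus replacing $R$ by a direct draw from $\alpha$, and $v$ by $v^R$, does not increase $H$ before the deletion and does not change it afterwards. The argument uses only independence of the choices outside $R$ from those inside. For $t=2$ we can therefore repeat it with the selector of $a'$, taking for $X$ the team of $g$. We obtain a convex game $\bar v$ on $N_0$ with $\Delta_k(v)\ge H(\Gamma_t^*,\bar v)-H(\Gamma_0,\bar v)$.
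\end{proof}

\subsection{Eliminating one arc}

Put
\[
\cU=\{y_0,\dots,y_{n-1}\}\cup\{l_i,r_i:i<n\},\qquad\cD=\{g,l_n,r_n,y_n\}.
\]
For $x\in\Omega$, let $S_x\subseteq\cU\cup\cD$ contain $g$ and all the $y_i$. From block $i$ it also contains $l_i$ alone, $r_i$ alone, or both, according as $x_i$ is $0$, $1$ or $*$. We call $x_i$ the \emph{state} of the block. The set $U_x=S_x\cap\cU$ depends only on $x'=(x_1,\dots,x_{n-1})$, and $D_x=S_x\cap\cD$ depends only on $x_n$. We also write them as $U_{x'}$ and $D_{x_n}$.

Suppose that the input of block $i$ lies in the branch rooted at $c_\sigma$. Then $l_i$ and $r_i$ join that branch independently, with probabilities $(1+\sigma_{i1})/2$ and $(1+\sigma_{i2})/2$. If $e$ of them do so, then $y_i$ joins with probability $(e+\sigma_{i3})/3$. Hence the branch contains $y_i$ and has state $z$ in block $i$ with probability $w_{\sigma_i}(z)$. For the teams of $y_0$ and $g$, which contain no selector nodes, the same computation gives $w_0(z)$. Different blocks use independent choices.

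Let $v$ be a convex game on $N_0$. Define $\varphi(S)=I_v(S,\{j\})$ and $\chi(x)=\varphi(S_x)$, so that $\chi$ is admissible. Define also
\[
\theta_D=\sum_{z}w_0(z)\varphi(D_z),\qquad
\theta_U=\sum_{x'}\Bigl(\prod_{i<n}w_0(x_i)\Bigr)\varphi(U_{x'}),
\]
and put $G_1=3\bigl(H(\Gamma_1^*,v)-H(\Gamma_0,v)\bigr)$.

For an admissible function $\psi$, let $\varphi_\psi(S)=\psi(x)$ if $S\cap(\cU\cup\cD)=S_x$, and $\varphi_\psi(S)=0$ if there is no such $x$. This function is non-decreasing, because the sets $S_x$ form an upward closed family in $\cU\cup\cD$.

\begin{proposition}\label{pr:G1}
For every convex game on $N_0$,
\begin{equation}\label{eq:G1}
G_1\ge\frac\varepsilon4\ip{q-MW_0}{\chi}+\Bigl(\frac1{48}-\frac{\varepsilon K}2\Bigr)\theta_D+\frac{\varepsilon K}{4|J|}\theta_U.
\end{equation}
If $\varphi=\varphi_\psi$, then $G_1=\frac\varepsilon4\ip{q-MW_0}{\psi}$.
\end{proposition}

\begin{proof}
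Consider the branches of $k$ in $\Gamma_0$ with $j$ removed. If $j$ joins a branch $C$ instead of choosing $k$, the total worth of the branches increases by $\varphi(C)$. Therefore
\[
G_1=\E\sum_C\omega(C)\varphi(C),\qquad\omega(C)=\alpha(C)-\tfrac12\one[b\in C].
\]
If $b\notin C$, then $\omega(C)\ge0$. If $b\in C$, then $\omega(C)$ is determined by the root of $C$:
\[
\omega(C)=\begin{cases}
-\varepsilon K&\text{for root }y_0\text{ or }g,\\
\varepsilon|J|\Lambda_\sigma&\text{for root }c_\sigma,\\
\frac12-\varepsilon|J|(K+\sum_\sigma\Lambda_\sigma)\ge\frac14&\text{for root }o.
\end{cases}
\]
We count all the negative contributions and some disjoint non-negative ones.

\emph{Root $y_0$.} A path from $y_0$ to $b$ passes through $g$, through every $y_i$, and through one of $l_i,r_i$ in each block. So a branch with root $y_0$ that contains $b$ equals some $S_x$. This happens with probability $W_0(x)/4$, the factor $1/4$ coming from the choices of $y_0$ and $g$. The contribution is $-\frac\varepsilon4K\ip{W_0}\chi$.

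\emph{Root $c_\sigma$, containing $b$.} The branch meets $\cU\cup\cD$ in exactly $S_x$ with probability $W_\sigma(x)/(4|J|)$. Since $\varphi$ is non-decreasing, these events contribute at least $\frac\varepsilon4\Lambda_\sigma\ip{W_\sigma}\chi$. By \eqref{eq:rep}, this case and the previous one give the first term of \eqref{eq:G1}.

\emph{Root $g$.} Node $g$ chooses $k$ with probability $1/2$, and its team is $D_z$ with probability $w_0(z)$. The contribution is $-\varepsilon K\theta_D/2$.

\emph{Root $o$.} With probability at least $\frac12\cdot\frac13\cdot\frac12$, node $g$ chooses $y_{n-1}$, the latter chooses its selector, and that selector leads to $o$. This event is independent of the team of $g$. It contributes at least $\theta_D/48$.

\emph{Root $c_0$, when $g$ chooses $k$.} Here $b\notin C(c_0)$, so the weight is $\varepsilon K$. The probability that $g$ chooses $k$ and $C(c_0)\cap\cU=U_{x'}$ is $\prod_{i<n}w_0(x_i)/(4|J|)$. This gives the last term of \eqref{eq:G1}.

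If $\varphi=\varphi_\psi$, only branches that contain some $S_x$ contribute. Such a branch contains $y_0$, so its root is $y_0$ or some $c_\sigma$. These branches were counted in the first two cases, and now with equality.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:hard}$(i)$]
Take $M=0$. If $\ip q\chi\ge0$ for all admissible $\chi$, then \eqref{eq:G1} and \eqref{eq:small} give $G_1\ge0$ for every convex game. Suppose instead that $\ip q\psi<0$ for an admissible $\psi$. Formula \eqref{eq:game}, with $N'=N_0\setminus\{j\}$, gives a convex game with $\varphi=\varphi_\psi$, and for this game $G_1<0$. Propositions \ref{pr:test} and \ref{pr:hide} complete the proof.
\end{proof}

\subsection{Eliminating two arcs}

The second arc lets the head profit from any synergy between $\cU$ and $\cD$. As a result, a game that is to harm the head must obey the extra inequalities in the definition of strong admissibility.

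\begin{proof}[Proof of the lower bound in Theorem \ref{th:hard}$(ii)$]
Let $M$ be $12^n$ times the sum of the absolute values of the coefficients of $q$. Then $MW_0\ge|q|$ pointwise. Put $G_2=3\bigl(H(\Gamma_2^*,v)-H(\Gamma_1^*,v)\bigr)$. By Propositions \ref{pr:test} and \ref{pr:hide}, it suffices to show that $G_1+G_2\ge0$ for all convex games if and only if $\ip q\psi\ge0$ for all strongly admissible $\psi$.

In both $\Gamma_1^*$ and $\Gamma_2^*$, node $g$ chooses $y_{n-1}$ with probability $1/2$. Passing from the first to the second moves probability $\lambda/3$ from $k$ to $c_0$, and probability $(\frac12-\lambda)/3$ from $k$ to $o'$. Thus
\begin{equation}\label{eq:G2}
G_2=\lambda\,\E I_v(C(c_0),T_g)+(\tfrac12-\lambda)\,\E I_v(C(o'),T_g),
\end{equation}
where the forest is that of $\Gamma_1^*$ conditioned on $g$ choosing $k$.

In this forest, let $E_x$ be the event that $C(c_0)\cap\cU=U_x$ and $T_g\cap\cD=D_x$. These events are disjoint, and $\Pr(E_x)=W_0(x)/(2|J|)$. Given $E_x$, node $j$ joins $T_g$ with probability $\frac12-\frac{\varepsilon K}3$, and it joins $C(c_0)$ with probability $\frac{\varepsilon K}3$.

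\smallskip
\emph{Suppose that $\ip q\psi\ge0$ for all strongly admissible $\psi$.} Let $v$ be convex and put $\iota(x)=I_v(U_x,D_x)$. This function is admissible, and
\begin{align*}
I_v(U_x,D_x\cup\{j\})&=\iota(x)+\chi(x)-\varphi(D_x),\\
I_v(U_x\cup\{j\},D_x)&=\iota(x)+\chi(x)-\varphi(U_x).
\end{align*}
Recall that $I_v$ is non-negative and non-decreasing, that $\lambda=\varepsilon|J|M$, and that $\sum_zw_0(z)\le1$. Keeping only the events $E_x$ in \eqref{eq:G2}, we obtain
\[
G_2\ge\frac{\varepsilon M}2\Bigl(\ip{W_0}{\iota}+\frac12\ip{W_0}\chi-\frac12\theta_D-\frac{\varepsilon K}3\theta_U\Bigr).
\]
Add this to \eqref{eq:G1}. The terms in $\ip{W_0}\chi$ cancel. By \eqref{eq:small}, the coefficients of $\theta_D$ and $\theta_U$ satisfy
\[
\frac1{48}-\frac{\varepsilon K}2-\frac{\varepsilon M}4\ge0,\qquad
\frac{\varepsilon K}{|J|}\Bigl(\frac14-\frac\lambda6\Bigr)\ge0.
\]
Since $\iota\ge0$ and $2MW_0\ge q$, it follows that
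\[
G_1+G_2\ge\frac\varepsilon4\bigl(\ip q\chi+2M\ip{W_0}\iota\bigr)\ge\frac\varepsilon4\ip q{\chi+\iota}.
\]
The function $\chi+\iota$ is admissible, and
\[
(\chi+\iota)(x)=v(U_x\cup D_x\cup\{j\})-v(U_x)-v(D_x)-v(\{j\}).
\]
By convexity, its increments in the last coordinate are non-decreasing in $U_x$. So it is strongly admissible, and $G_1+G_2\ge0$.

\smallskip
\emph{Suppose that $\ip q\psi<0$ for a strongly admissible $\psi$.} Put $Q=\max\psi$ and
\[
v(S)=Q\bigl(|S\cap\cU|^2+|S\cap\cD|^2\bigr)+\one[j\in S]\,\varphi_\psi(S).
\]
We check that $v$ is convex. Second differences in two players of $\cU$, or in two players of $\cD$, are at least $2Q-2Q=0$. Those involving $j$ are increments of $\varphi_\psi$, and hence non-negative.

For a pair in $\cU\times\cD$, fix $S\cap\cD$ and consider the increment of $\varphi_\psi$ caused by adding a player of $\cD$, as a function of $S\cap\cU$. It vanishes outside the upward closed family of the sets $U_{x'}$. On that family it is one of
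\[
0,\quad\psi(x',z)\ \ (z\in\{0,1,*\}),\quad\psi(x',*)-\psi(x',0),\quad\psi(x',*)-\psi(x',1).
\]
Each of these is non-negative and non-decreasing in $x'$, so the second difference is non-negative. All other second differences vanish.

For this game $\varphi=\varphi_\psi$, so $G_1=\frac\varepsilon4\ip{q-MW_0}\psi$. In \eqref{eq:G2} the second term vanishes, because $C(o')=\{o'\}$. In the first term, $C(c_0)$ avoids $\cD$ and $T_g$ avoids $\cU$, so the quadratic parts of $v$ cancel. Hence $I_v(C(c_0),T_g)$ equals $\psi(x)$ if $E_x$ occurs and $j$ joins one of the two sets, and it is zero otherwise. Therefore $G_2=\frac{\varepsilon M}4\ip{W_0}\psi$, and
\[
G_1+G_2=\frac\varepsilon4\ip q\psi<0.\qedhere
\]
\end{proof}

\section{Conclusions}

For the deletion of one arc, the rules that predict the change in the Average Forest measure can be completed in three of the four cases. In those cases the answer depends only on which teams and branches are possible, and it can be found in polynomial time.

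For gains in convex games, the same is true when the subordinate has at most two supervisors. A third supervisor makes the question PSPACE-complete. A second deleted arc makes it EXPTIME-complete, even for the head of an organisation whose total productivity does not change. Any sufficient condition for a gain from two deletions that is checkable in polynomial time must therefore miss some cases.

These lower bounds concern exact guarantees that hold for all convex games. The losses in our constructions can be extremely small, and the results do not rule out estimating the measure for a given game. We leave open the complexity of approximate guarantees, and that of guaranteed losses when several arcs are deleted.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chan, S.H., Pak, I. (2023). Equality cases of the Alexandrov--Fenchel inequality are not in the polynomial hierarchy. arXiv:2309.05764.
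\item Chandra, A.K., Kozen, D.C., Stockmeyer, L.J. (1981). Alternation. \emph{Journal of the ACM} 28, 114--133.
\item Demange, G. (2004). On group stability in hierarchies and networks. \emph{Journal of Political Economy} 112, 754--778.
\item Fenner, S., Gurjar, R., Thierauf, T. (2016). Bipartite perfect matching is in quasi-NC. \emph{Proceedings of STOC 2016}. arXiv:1601.06319.
\item Flores, R., Molina, E., Tejada, J. (2025). Measuring leadership and productivity in an organisational structure. arXiv:2508.00181.
\item van der Gaag, L.C., Bodlaender, H.L., Feelders, A. (2004). Monotonicity in Bayesian networks. \emph{Proceedings of UAI 2004}.
\item Harris, T.E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 13--20.
\item Herings, P.J.J., van der Laan, G., Talman, A.J.J. (2008). The average tree solution for cycle-free graph games. \emph{Games and Economic Behavior} 62, 77--92.
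\item Kempe, D., Kleinberg, J., Tardos, \'E. (2003). Maximizing the spread of influence through a social network. \emph{Proceedings of KDD 2003}.
\item Knuth, D.E., Yao, A.C. (1976). The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity: New Directions and Recent Results}, Academic Press.
\item Myerson, R.B. (1977). Graphs and cooperation in games. \emph{Mathematics of Operations Research} 2, 225--229.
\item Napel, S., Nohn, A., Alonso-Meijide, J.M. (2012). Monotonicity of power in weighted voting games with restricted communication. \emph{Mathematical Social Sciences} 64, 247--257.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.
\end{list}

\end{document}
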